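\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}^d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\oD}{\overline{D}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cG}{\mathcal{G}}
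\newcommand{\cS}{\mathcal{S}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Extremal solutions under added viscosity]{Arbitrary Semicontinuous Dependence of Extremal Solutions on Added Viscosity for Measurable Coefficients in Dimension $d\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Criens, Park and Park proved that the minimal $L_p$-viscosity solution of a uniformly elliptic HJB Dirichlet problem with measurable coefficients is a value function, and that it is lower semicontinuous in the coefficients. We show that the latter result is optimal in dimension $d\ge3$, already for the linear equations $\tr[(a+tI)\nabla^2u]=0$, $t\in[0,1]$, where $a$ is bounded, measurable and uniformly elliptic. Fix a smooth bounded domain, an interior point and continuous non-affine boundary values. As $a$ varies, the values of the minimal and the maximal solution at this point run through exactly the pairs $\psi_-\le\psi_+$ of a lower and an upper semicontinuous function of $t$ with values in an open interval determined by Pucci's equations. We also show that the sets of $t$ for which $dX=\sqrt{a(X)+tI}\,dW$ is weakly unique from every initial point are exactly the $G_\delta$ subsets of $[0,1]$. For instance, there is an $a$ for which weak uniqueness holds if and only if $t$ is irrational. The proofs combine a Stone--Weierstrass type theorem for laminates with a set of controls that reproduces itself under homogenization.
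\end{abstract}

\maketitle

\section{Introduction}

The exit distributions of a uniformly elliptic diffusion with continuous coefficients are uniquely determined, and they vary continuously with the coefficients \cite{SV}. For measurable coefficients in dimension $d\ge3$, uniqueness can fail \cite{Nad,Saf99}. Criens, Park and Park \cite{CPP} recently showed that one half of the continuity survives. The value function of an exit time control problem is the minimal $L_p$-viscosity solution of its Hamilton--Jacobi--Bellman (HJB) equation, and it is lower semicontinuous in the coefficients. Their counterexample to upper semicontinuity uses smooth coefficients that converge almost everywhere, but not uniformly.

This leaves room for better results under milder perturbations. A particularly mild one replaces the diffusion matrix $a$ by $a+tI$, which amounts to adding an independent Brownian noise. It is constant in space and affine and monotone in $t$. We ask:
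\begin{enumerate}
\item[(i)] Which functions of $t$ occur as the value function at a given point?
\item[(ii)] Does the vanishing viscosity limit $t\searrow0$ exist, and does it recover the optimal cost?
\item[(iii)] For which sets of parameters $t$ can weak uniqueness hold?
\end{enumerate}
For $d\ge3$, the answers are as follows, and the examples need neither control nor drift. (i) Apart from a necessary restriction on the range, every lower semicontinuous function occurs (Theorem~\ref{thm:main}). (ii) The limit need not exist, and if it does, it can exceed the optimal cost by almost the full oscillation of the boundary values (Corollary~\ref{cor:vv}). (iii) Exactly the $G_\delta$ sets occur (Theorem~\ref{thm:weak}).

\subsection{Setting and the stability problem}
Let $d\ge3$, let $D\subset\bR^d$ be a smooth bounded domain and let $f\in C(\partial D)$. For a bounded, uniformly elliptic Borel matrix $a$, consider
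\begin{equation}\label{eq:SDE}
dX_s=\sqrt{a(X_s)}\,dW_s,\qquad X_0=x.
\end{equation}
Let $\lv(a,x)$ and $\uv(a,x)$ be the infimum and the supremum of $E[f(X_{\tau_D})]$ over all weak solutions, where $\tau_D$ is the exit time from $D$. By \cite{CPP}, for $p<d$ close to $d$ these are the minimal and the maximal $L_p$-viscosity solution, in the sense of \cite{CCKS}, of
\begin{equation}\label{eq:DP}
\begin{cases}-\tr\big[a(x)\nabla^2u(x)\big]=0,&x\in D,\\ u(x)=f(x),&x\in\partial D.\end{cases}
\end{equation}
Fix $x_0\in D$. Two constraints on $t\mapsto\lv(a+tI,x_0)$ and $t\mapsto\uv(a+tI,x_0)$ are known. The first function is lower and the second is upper semicontinuous. Moreover, both lie between the solutions of Pucci's extremal equations. If $f$ is not affine, the second constraint places their values in an open interval $(m_-,m_+)$ that does not depend on $a$, see \eqref{eq:m}. For the unit ball, $x_0=0$ and $f(x)=x_1^2$, this interval is $(0,1)$.

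\subsection{Main results}
Theorem~\ref{thm:main} says that there are no further constraints. Suppose that $f$ is not affine, that $\psi_-$ is lower and $\psi_+$ is upper semicontinuous on $[0,1]$, and that $m_-<\psi_-\le\psi_+<m_+$. Then a single matrix $a$, smooth outside a compact null set, satisfies
\[
\lv(a+tI,x_0)=\psi_-(t),\qquad \uv(a+tI,x_0)=\psi_+(t)\qquad\text{for all }t\in[0,1].
\]
Whenever $\psi_-(t)=\psi_+(t)$, the Dirichlet problem for $a+tI$ has only one $L_p$-viscosity solution. The ellipticity ratio of $a$ depends on $\psi_\pm$ only through their range. Thus, even when the solution is unique for every $t$, its dependence on $t$ can be nowhere differentiable or have an arbitrarily bad modulus of continuity. Smooth matrices of the same ellipticity approximate every continuous function with that range (Proposition~\ref{prop:smooth}).

Theorem~\ref{thm:weak} is the counterpart for weak uniqueness. It shows, for example, that a well-posed uniformly elliptic equation can become ill-posed under the addition of any small amount of independent noise.

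\subsection{Strategy of the proof}
Fine layers of two matrices $A,A'$ with normal $e$ and proportions $\theta,1-\theta$ behave, up to a time change, like the matrix
\[
\theta\,\frac{A}{\langle Ae,e\rangle}+(1-\theta)\,\frac{A'}{\langle A'e,e\rangle}.
\]
We apply this rule to the matrices $I+(r-1)\xi\otimes\xi$, viewed as carriers of a number $r$. It produces arithmetic and harmonic means of these numbers and, if $d\ge3$, approximate quotients. Quotients allow us to amplify an arbitrarily small difference between two values of $t$ at fixed ellipticity. A Hahn--Banach argument then shows that, up to scalar factors, laminates of the curves $t\mapsto A+tI$ approximate every continuous curve of positive definite matrices (Proposition~\ref{prop:dense}).

To reach discontinuous functions we pass through auxiliary control problems. We construct a convex set $K$ of diffusion matrices with the following property. Permission to choose the diffusion matrix from $K$ can be confined to an arbitrarily small proportion of space with almost no change in the value, and permission to choose from the whole ellipticity class on that small set brings almost no gain (Lemma~\ref{lem:realize}). We alternately reduce the control sets, in order to move the values towards $\psi_\pm$, and confine the control to smaller regions. In the limit the controlled region is a null set, and what remains of the control is the choice of a weak solution. The second half of the property of $K$ gives bounds for \emph{all} weak solutions.

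\subsection{Related literature}
The closest results are the non-uniqueness examples of Nadirashvili \cite{Nad} and Safonov \cite{Saf99}, and \cite[Proposition~3.7, Remark~3.8, Appendix~A]{CPP}. The general idea of obtaining non-uniqueness from oscillations on infinitely many scales comes from \cite{Nad,Saf99}, but we do not use their examples. The examples in these three papers concern two almost everywhere convergent approximations of one equation. We know of no earlier description of the extremal solutions, or of the set of weak uniqueness, along a family of equations with merely measurable coefficients in $d\ge3$.

Rank-one splittings of Hessians are a standard tool of convex integration \cite{CFM,MS}. For nondivergence equations, Le, Sun and Tran \cite{LST} recently used them to amplify Hessians in dimension three and to disprove interior $W^{1,1}$ estimates. Chen, Trudinger and Wang \cite{CTW} used them for counterexamples to maximum estimates. In that approach one builds a function first and then reads off a coefficient. Here one coefficient has to serve a continuum of equations, so we laminate coefficients, and Hessian splittings enter only as correctors in Evans' perturbed test function method \cite{Evans89}.

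Laminates of rotated copies of a uniaxial material go back to Schulgasser's work on polycrystals \cite{Sch}; see \cite{Milton} for lamination formulas in general. In divergence form, the effective tensor is an analytic function of the component tensors, with bounds that do not depend on the geometry \cite{Milton}. Proposition~\ref{prop:dense} shows that the nondivergence case is very different.

\subsection{Organization}
Section~\ref{sec:setting} introduces the auxiliary control problems and the known results that we use. Section~\ref{sec:results} states the theorems and their consequences. Sections~\ref{sec:proof} and~\ref{sec:proof2} contain the proofs. Appendix~\ref{app} shows that exit distributions determine the law of a diffusion.

\section{The Control Setting}\label{sec:setting}

Throughout, $d\ge3$ and $T:=[0,1]$. We write $\bS$ for the symmetric $d\times d$ matrices, $\|\cdot\|$ for the Euclidean and Frobenius norms, and $|Z|$ for the Lebesgue measure of $Z$. A \emph{coefficient} is a Borel map $a\colon\bR^d\to\bS$ with $\delta I\le a\le\delta^{-1}I$ for some $\delta\in(0,1)$. \emph{Weak uniqueness holds for $a$} if, for every $x\in\bR^d$, all solutions of \eqref{eq:SDE} have the same law. A \emph{datum} $(D,f)$ consists of a bounded domain with $C^\infty$ boundary and a function $f\in C(\partial D)$.

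For positive definite $A$ put $\pi(A):=A/A_{11}$. For $\kappa\ge1$, let
\[
\Delta_\kappa:=\big\{A\in\bS\colon A_{11}=1,\ \lambda_{\max}(A)\le\kappa\,\lambda_{\min}(A)\big\}.
\]
This set is compact and convex, and its elements satisfy $\kappa^{-1}I\le A\le\kappa I$. Its non-empty compact convex subsets form a compact metric space $\fC_\kappa$ under the Hausdorff distance $\rho$. We identify matrices with singletons.

A \emph{field} is a Borel map $\cC\colon\bR^d\to\fC_\kappa$. Let $\mathcal P(\cC,x)$ be the set of laws of continuous martingales $X$ with $X_0=x$ and $d\langle X\rangle_s=\alpha_s\,ds$, where $\alpha_s\in\cC(X_s)$ for a.e.\ $s$, almost surely. Given a datum, set
\[
\lv(\cC,x):=\inf_{P\in\mathcal P(\cC,x)}E^P\big[f(X_{\tau_D})\big],\qquad
\uv(\cC,x):=\sup_{P\in\mathcal P(\cC,x)}E^P\big[f(X_{\tau_D})\big],\qquad x\in\oD.
\]
Enlarging $\cC$ decreases $\lv$ and increases $\uv$. Both values are $1$-Lipschitz in $f$ for the uniform norm. Replacing $f$ by $-f$ turns statements on $\lv$ into statements on $\uv$. A time change \cite[Section~6.5]{SV} shows that a coefficient $a$ has the same values as the singleton field $\pi(a)$.

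A field defines a control problem in the sense of \cite{CPP}. The action space is $\Delta_\kappa$, the diffusion matrix $a(\lambda,x)$ is the point of $\cC(x)$ nearest to $\lambda$, and the drift and running cost vanish. The map $\lambda\mapsto a(\lambda,x)$ is $1$-Lipschitz and, by convexity, $\mathcal P(\cC,x)$ is the set of state laws of the relaxed control rules. Hausdorff convergence of convex sets implies uniform convergence of the nearest point maps on $\Delta_\kappa$. Hence the following is a special case of \cite[Theorem~3.3, Corollary~3.4, Proposition~3.7]{CPP}.

\begin{proposition}\label{prop:CPP}
Let $(D,f)$ be a datum.
\begin{enumerate}
\item[(a)] For a coefficient $a$, the functions $\lv(a,\cdot)$ and $\uv(a,\cdot)$ are continuous on $\oD$. There is $d_0=d_0(d,\delta)\in(d/2,d)$ such that, for $p\in(d_0,d)$, they are the minimal and the maximal $L_p$-viscosity solution of \eqref{eq:DP}.
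\item[(b)] If $\fC_\kappa$-valued fields satisfy $\cC_n\to\cC$ a.e., then $\lv(\cC,x)\le\liminf_n\lv(\cC_n,x)$ and $\uv(\cC,x)\ge\limsup_n\uv(\cC_n,x)$ for all $x\in\oD$.
\end{enumerate}
\end{proposition}

For $C\in\fC_\kappa$ and $M\in\bS$, let $H(C,M):=\min_{A\in C}\tr[AM]$. Then
\begin{equation}\label{eq:Lip}
|H(C,M)-H(C',M')|\le\rho(C,C')\,\|M\|+\kappa\sqrt d\,\|M-M'\|.
\end{equation}

\begin{lemma}\label{lem:verify}
There is $N=N(d,\kappa,D)$ such that, for every $\fC_\kappa$-valued field $\cC$ and every $\varphi\in C^2(\oD)$,
\[
\sup_{\oD}|\lv(\cC,\cdot)-\varphi|\le\sup_{\partial D}|f-\varphi|+N\,\|H(\cC,\nabla^2\varphi)\|_{L_d(D)}.
\]
\end{lemma}

\begin{proof}
For $P\in\mathcal P(\cC,x)$, It\^o's formula gives
\[
E^P[\varphi(X_{\tau_D})]\ge\varphi(x)+\tfrac12E^P\Big[\int_0^{\tau_D}H\big(\cC(X_s),\nabla^2\varphi(X_s)\big)\,ds\Big].
\]
Equality holds for a weak solution of \eqref{eq:SDE} whose coefficient is a Borel selection of $\cC$ attaining the minimum in $H$ on $D$. Such a solution exists by \cite[Section~2.6]{Kry80}. Krylov's estimate $E^P[\int_0^{\tau_D}|h(X_s)|\,ds]\le N\|h\|_{L_d(D)}$, see \cite[Section~2.2]{Kry80}, completes the proof.
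\end{proof}

\begin{lemma}\label{lem:classical}
Let $\vartheta$ range over $T$ or $T\times[0,1]$. Consider $\fC_\kappa$-valued fields $\cC_\vartheta(x)=F(\vartheta,x)+\gamma(\vartheta,x)K$, where $K\in\fC_\kappa$ and the matrix $F$ and the scalar $\gamma$ are smooth. Then $u_\vartheta:=\lv(\cC_\vartheta,\cdot)$ belongs to $C^2(D)\cap C(\oD)$, solves $H(\cC_\vartheta,\nabla^2u_\vartheta)=0$ in $D$, and depends continuously on $\vartheta$ in $C(\oD)$. If $f$ is smooth, then $(u_\vartheta)$ is bounded in $C^{2,\alpha}(\oD)$ for some $\alpha>0$, and it is continuous in $\vartheta$ with values in $C^2(\oD)$.
\end{lemma}

\begin{proof}
The equation is a uniformly elliptic Bellman equation whose coefficients are smooth in $x$, uniformly in the control and in $\vartheta$. For smooth $f$, the Evans--Krylov theory \cite{Evans82,Kry83,Saf88} provides a solution in $C^{2,\alpha}(\oD)$ with a uniform bound. It equals $u_\vartheta$ by Lemma~\ref{lem:verify}. That lemma and \eqref{eq:Lip} give continuity in $C(\oD)$, and compactness upgrades this to $C^2(\oD)$. For continuous $f$, approximate $f$ uniformly and use the interior $C^{2,\alpha}$ estimates of the same theory.
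\end{proof}

\section{A Characterization of the Dependence on the Viscosity}\label{sec:results}

\subsection{Main results}
The values of the constant field $\Delta_\ell$ solve Pucci's extremal equations. For a datum and a point $x_0\in D$, define
\begin{equation}\label{eq:m}
m_-:=\inf_{\ell\ge1}\lv(\Delta_\ell,x_0),\qquad m_+:=\sup_{\ell\ge1}\uv(\Delta_\ell,x_0).
\end{equation}

\begin{example}\label{ex:ball}
Let $D$ be the unit ball, $x_0=0$ and $f(x)=x_1^2$. For a constant coefficient $A$, the solution of \eqref{eq:DP} is $x_1^2+(1-\|x\|^2)A_{11}/\tr A$. Since $0\le f\le1$, it follows that $(m_-,m_+)=(0,1)$.
\end{example}

\begin{theorem}\label{thm:main}
Let $d\ge3$, let $(D,f)$ be a datum such that $f$ is not the restriction of an affine function, and let $x_0\in D$. For functions $\psi_-,\psi_+\colon T\to\bR$, the following are equivalent:
\begin{enumerate}
\item[(a)] There is a coefficient $a$ with $\lv(a+tI,x_0)=\psi_-(t)$ and $\uv(a+tI,x_0)=\psi_+(t)$ for all $t\in T$.
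\item[(b)] $\psi_-$ is lower semicontinuous, $\psi_+$ is upper semicontinuous, and $m_-<\psi_-\le\psi_+<m_+$.
\end{enumerate}
Moreover, for every compact interval $J\subset(m_-,m_+)$ there is $\kappa=\kappa(D,f,x_0,J)$ such that, if \textup{(b)} holds and $\psi_\pm$ take values in $J$, the coefficient can be chosen with the following properties:
\begin{enumerate}
\item[(1)] $I\le a\le\kappa I$, and $a$ is smooth outside a compact Lebesgue null set.
\item[(2)] If $\psi_-(t)=\psi_+(t)$, then $\lv(a+tI,\cdot)=\uv(a+tI,\cdot)$ on $\oD$. For such $t$, the Dirichlet problem for $a+tI$ has exactly one $L_p$-viscosity solution for each $p\in(d_0,d)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:weak}
Let $d\ge3$ and $T^*\subset T$. There is a coefficient $a$ with
\[
T^*=\{t\in T\colon\text{weak uniqueness holds for }a+tI\}
\]
if and only if $T^*$ is a $G_\delta$ set. In this case $a$ can be chosen to satisfy Theorem~\ref{thm:main}~\textup{(1)} with $\kappa=\kappa(d)$.
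\end{theorem}

Possible choices of $T^*$ are $\{0\}$, $(0,1]$, the Cantor set and the irrational numbers in $T$. The rational numbers cannot occur.

\subsection{Consequences for stability}

\begin{corollary}\label{cor:vv}
In the setting of Example~\ref{ex:ball}, let $\eps\in(0,1/2)$ and let $\psi\colon(0,1]\to[\eps,1-\eps]$ be continuous. There is a coefficient $a$ with $\lv(a,0)=\eps$ such that, for all $t\in(0,1]$ and $p\in(d_0,d)$, the Dirichlet problem for $a+tI$ has a unique $L_p$-viscosity solution $u_t$, and $u_t(0)=\psi(t)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\psi_\pm=\psi$ on $(0,1]$, $\psi_-(0)=\eps$ and $\psi_+(0)=1-\eps$.
\end{proof}

For $\psi\equiv1-\eps$, every positive viscosity $t\le 1$ raises the optimal cost from $\eps$ to $1-\eps$. For an oscillating $\psi$, the vanishing viscosity limit does not exist. The construction also yields the following statement on classical solutions, which is proved in Section~\ref{sec:conclusion}.

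\begin{proposition}\label{prop:smooth}
Let $D,f,x_0,J$ and $\kappa$ be as in Theorem~\ref{thm:main}. For every $\psi\in C(T,J)$ and $\eps>0$, there is a smooth coefficient with $I\le a\le\kappa I$ such that the classical solutions $u_t$ of the Dirichlet problems for $a+tI$ satisfy $|u_t(x_0)-\psi(t)|<\eps$ for all $t\in T$.
\end{proposition}

In particular, at sufficiently large ellipticity ratios, the map from smooth coefficients to solutions is not uniformly continuous for the uniform norms.

\begin{remark}
(a) The examples lie in the framework of \cite{CPP}, with a one-point action space and without drift and running cost. If $f$ is replaced by $cf+c'$, every bounded lower semicontinuous function on $T$ occurs as $t\mapsto\lv(a+tI,x_0)$.

(b) The assumption $d\ge3$ is necessary. On a disc in $\bR^2$, the operator $\tr[(a+tI)\nabla^2\,\cdot\,]$ is an isomorphism from the $W^2_2$-functions with zero boundary values onto $L_2$ \cite{Tal}. For smooth $f$, the two values therefore agree, by the It\^o--Krylov formula, and they are real analytic in $t$.

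(c) We prescribe the values at one point only, and the two theorems are proved with different coefficients. The constants $\kappa$ are large, and we have not tried to optimize them.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The necessary conditions}
Assume (a). The fields $\pi(a+tI)$ take values in one set $\Delta_\kappa$ and are continuous in $t$, so Proposition~\ref{prop:CPP}~(b) gives the semicontinuity. Let $u:=\lv(\Delta_\kappa,\cdot)$ and $u':=\lv(\Delta_{2\kappa},\cdot)$. Then $\psi_-\ge u(x_0)\ge u'(x_0)\ge m_-$.

Suppose that $u(x_0)=u'(x_0)$. By Lemma~\ref{lem:classical}, there are matrices $A(x)\in\Delta_\kappa$ with $\tr[A\nabla^2u]=0\le\tr[A\nabla^2u']$ in $D$. The strong maximum principle for $u-u'\ge0$ gives $u=u'$. Hence the linear functional $A'\mapsto\tr[A'\nabla^2u(x)]$ is non-negative on the cone generated by $\Delta_{2\kappa}$ and vanishes at its interior point $A(x)$. So $\nabla^2u=0$ and $f$ is affine, a contradiction. Therefore $\psi_->m_-$, and likewise $\psi_+<m_+$.

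Under (b), $\psi_-$ attains its minimum and $\psi_+$ its maximum, so both take values in some compact interval $J\subset(m_-,m_+)$. It remains to prove the last part of the theorem.

\subsection{Laminates and correctors}
For $C\in\fC_\kappa$ and a unit vector $e$, let $C^e:=\{A/\langle Ae,e\rangle\colon A\in C\}$. This is a section of the convex cone generated by $C$, so it is compact and convex. For $\theta\in(0,1)$, the \emph{lamination} of $C$ and $C'$ with normal $e$ is
\[
C\oplus_{e,\theta}C':=\pi\big(\theta C^e+(1-\theta)C'^e\big)\in\fC_\kappa.
\]
It is monotone and continuous in $(C,C')$. For $e=e_1$ it equals $\theta C+(1-\theta)C'$. Repeating it with the same normal, we can laminate any finite number of sets with given weights. We will use that
\begin{equation}\label{eq:weights}
\begin{gathered}
\text{each element of $C\oplus_{e,\theta}C'$ is a convex combination of an element of $C$ and}\\
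\text{an element of $C'$, with both weights at least $\kappa^{-2}\min(\theta,1-\theta)$.}
\end{gathered}
\end{equation}
The function $H^e(C,M):=\min_{A\in C^e}\tr[AM]$ vanishes if and only if $H(C,M)$ does, and
\begin{equation}\label{eq:He}
\begin{split}
H^e(C,M+s\,e\otimes e)&=H^e(C,M)+s,\\
H^e(C\oplus_{e,\theta}C',M)&=\theta H^e(C,M)+(1-\theta)H^e(C',M).
\end{split}
\end{equation}

A \emph{tree} is a finite rooted binary tree in which every inner node $\nu$ has ordered children $\nu',\nu''$ and a label $(e,\theta)$. Given elements of $\fC_\kappa$ at the leaves, we set $C_\nu:=C_{\nu'}\oplus_{e,\theta}C_{\nu''}$ and call the set at the root the \emph{output}. The output is a uniformly continuous function of the sets at the leaves. The \emph{fraction} of a leaf is the product of the weights $\theta$ or $1-\theta$ along its branch. A \emph{partition} of an open set is a finite family of disjoint open subsets that cover it up to a null set.

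In the next lemma, it is important that the partition does not depend on the sets at the leaves.

\begin{lemma}\label{lem:corrector}
Fix $\kappa\ge1$, numbers $R,\eta>0$, a non-empty bounded open set $Q$, and a tree whose leaves have fractions $\theta_1,\dots,\theta_m$. There are a partition $Q_1,\dots,Q_m$ of $Q$ with $|Q_j|\le2\theta_j|Q|$ and a constant $R'$ with the following property. If $C_1,\dots,C_m\in\fC_\kappa$ have output $C$ and $\|M\|\le R$, then some $w\in C_c^\infty(Q)$ satisfies $|w|\le\eta$, $\|\nabla^2w\|\le R'$ and
\[
\sum_{j=1}^m\int_{Q_j}\big|H(C_j,M+\nabla^2w)-H(C,M)\big|^d\,dx\le\eta^d|Q|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1:} We attach to each node a matrix $M_\nu$ with $H(C_\nu,M_\nu)=0$. At the root $o$, take $M_o:=M-H(C,M)\,e_1\otimes e_1$. At an inner node $\nu$ with label $(e,\theta)$, set
\begin{gather*}
s_\nu:=H^e(C_{\nu''},M_\nu)-H^e(C_{\nu'},M_\nu),\\
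M_{\nu'}:=M_\nu+(1-\theta)s_\nu\,e\otimes e,\qquad M_{\nu''}:=M_\nu-\theta s_\nu\,e\otimes e.
\end{gather*}
By \eqref{eq:He}, both $H^e(C_{\nu'},M_{\nu'})$ and $H^e(C_{\nu''},M_{\nu''})$ equal $H^e(C_\nu,M_\nu)=0$. Moreover, $\sum_\nu|s_\nu|\le S$ for a constant $S$ that depends only on $d,\kappa,R$ and the tree.

\emph{Step 2:} Let $\eta'>0$. Starting from $Q_o:=Q$, split $Q_\nu$ into
\[
Q_{\nu'}:=\{x\in Q_\nu\colon k\langle x,e\rangle\in(0,\theta)+\mathbb Z\},\qquad
Q_{\nu''}:=\{x\in Q_\nu\colon k\langle x,e\rangle\in(\theta,1)+\mathbb Z\},
\]
where $k$ is large. Let $\zeta\in C^{1,1}(\bR)$ be $1$-periodic with $\zeta''=\mathbf 1_{(0,\theta)}-\theta$ a.e.\ on $(0,1)$. For $\chi\in C_c^\infty(Q_\nu)$, the Hessian of $k^{-2}\chi(x)\zeta(k\langle x,e\rangle)$ is $\chi\,(\mathbf 1_{Q_{\nu'}}-\theta)\,e\otimes e+O(1/k)$. Choose $\chi$ close to $1$ in $L_d(Q_\nu)$, then $k$ large, and mollify. This gives $w_\nu\in C_c^\infty(Q_\nu)$ with
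\[
|w_\nu|\le\eta',\qquad\big\|\nabla^2w_\nu-\big((1-\theta)\mathbf 1_{Q_{\nu'}}-\theta\mathbf 1_{Q_{\nu''}}\big)\,e\otimes e\big\|_{L_d(\bR^d)}\le\eta'.
\]
Since $|Q_{\nu'}|\to\theta|Q_\nu|$ as $k\to\infty$, we can also arrange $|Q_j|\le2\theta_j|Q|$ at the leaves.

Put $w:=\sum_\nu s_\nu w_\nu$. Then $|w|\le S\eta'$ and $\|\nabla^2w\|\le R':=S\max_\nu\sup\|\nabla^2w_\nu\|$. Summing along the branches shows that $M+\nabla^2w$ is within $S\eta'$, in $L_d(Q)$, of the function that equals $M_j+H(C,M)\,e_1\otimes e_1$ on $Q_j$. At this matrix, $H(C_j,\cdot)$ takes the value $H(C,M)$. By \eqref{eq:Lip}, it suffices to take $\eta'$ small.
\end{proof}

\subsection{Laminates with prescribed dependence on the parameter}
A \emph{material} is a continuous map $T\to\fC_\kappa$. It is \emph{$\kappa$-basic} if it has the form $t\mapsto\pi(A+tI)$ with $I\le A\le\kappa I$. Trees act on materials pointwise in $t$, and their labels never depend on $t$.

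\begin{proposition}\label{prop:dense}
For every $L\ge1$ there is $\kappa=\kappa(d,L)\ge L$ such that every continuous map $B\colon T\to\Delta_L$ is a uniform limit of outputs of trees with $\kappa$-basic leaves.
\end{proposition}

We reduce this to a scalar problem. For a unit vector $\xi$ and $r>0$, let $U_\xi(r):=\pi(I+(r-1)\xi\otimes\xi)$.

\begin{lemma}\label{lem:assemble}
For every $\ell\ge1$ there are a tree with leaves $0,\dots,m$, unit vectors $\xi_1,\dots,\xi_m$, a number $R$ and continuous functions $r_k\colon\Delta_\ell\to[1,R]$ such that, for every $A\in\Delta_\ell$, the leaves $I,U_{\xi_1}(r_1(A)),\dots,U_{\xi_m}(r_m(A))$ have output $A$.
\end{lemma}

\begin{proof}
There are finitely many unit vectors $\xi_k$ and continuous functions $\mu_k\ge0$ on $\Delta_\ell$ with
\[
A=\frac1{2\ell}I+\sum_{k=1}^m\mu_k(A)\,\xi_k\otimes\xi_k,
\]
cf.\ \cite{MW}. Indeed, the positive definite matrix $A-I/(2\ell)$ is interior to a simplex with positive definite vertices. Barycentric coordinates and the spectral decompositions of the vertices give such a representation locally, and a finite partition of unity gives it globally.

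Choose unit vectors $n_k\perp\xi_k$ and let $\theta:=1/(4m\ell^2)$. Starting from $A_m:=A$, define
\[
c_k:=\langle A_kn_k,n_k\rangle,\qquad A_{k-1}:=A_k-\mu_k\,\xi_k\otimes\xi_k-\theta c_kI.
\]
Inductively $I/(4\ell)\le A_k\le A\le\ell I$, because the multiples of $I$ that we remove add up to at most $m\theta\ell=1/(4\ell)$. The matrix $A_0$ is a positive multiple of $I$. With $r_k:=1+\mu_k/(\theta c_k)$ we have
\[
\frac{A_k}{c_k}=\theta\big(I+(r_k-1)\,\xi_k\otimes\xi_k\big)+(1-\theta)\frac{A_{k-1}}{(1-\theta)c_k}.
\]
As $\langle A_{k-1}n_k,n_k\rangle=(1-\theta)c_k$, this says that $\pi(A_k)=U_{\xi_k}(r_k)\oplus_{n_k,\theta}\pi(A_{k-1})$.
\end{proof}

Next, consider the three operations
\begin{equation}\label{eq:ops}
\theta r+(1-\theta)s,\qquad\Big(\frac\theta r+\frac{1-\theta}s\Big)^{-1},\qquad \mathsf q(r,s):=\frac{(d-1)(1+r)}{2d-3+s}.
\end{equation}

\begin{lemma}\label{lem:ops}
For each operation $(r,s)\mapsto z$ in \eqref{eq:ops} and each unit vector $\xi$, there is a tree with leaves of the form $U_{\xi'}(r)$ or $U_{\xi'}(s)$ and with output $U_\xi(z)$. The tree and the axes $\xi'$ do not depend on $r,s>0$.
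\end{lemma}

\begin{proof}
Laminating $U_\xi(r)$ and $U_\xi(s)$ with a normal $e\perp\xi$ gives the first operation, and with the normal $\xi$ the second. For the third, extend $\xi=\xi_1$ to an orthonormal basis $\xi_1,\dots,\xi_d$. For $j\ge2$, laminate $U_{\xi_1}(r)$ and $U_{\xi_j}(s)$ with equal weights and a normal orthogonal to both axes. This is where we need $d\ge3$. Up to a factor, the result is diagonal in our basis, with entries $(1+r)/2$ at position $1$, $(1+s)/2$ at position $j$, and $1$ elsewhere. Laminate these $d-1$ matrices with equal weights and normal $\xi_1$. Their first entries agree, so up to a factor we obtain their arithmetic mean. Its first entry is $(1+r)/2$, and all its other diagonal entries equal $(2d-3+s)/(2d-2)$.
\end{proof}

A \emph{$\kappa$-gate} is a function of $t\in T$ and of finitely many positive variables that is obtained by finitely many operations \eqref{eq:ops} from these variables and from the functions
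\[
t\mapsto\frac{\alpha+t}{\beta+t},\qquad\alpha,\beta\in[1,\kappa].
\]
The constant $1$ is a gate, and compositions of gates are gates. Let $\cS_\kappa\subset C(T)$ be the set of $\kappa$-gates without variables. It is convex, by the first operation. The material $U_\xi((\alpha+t)/(\beta+t))$ is $\kappa$-basic. Hence, by Lemma~\ref{lem:ops},
\begin{equation}\label{eq:S}
\text{for $r\in\cS_\kappa$ and every $\xi$, the material $U_\xi(r(\cdot))$ is the output of a tree with $\kappa$-basic leaves.}
\end{equation}
In particular, $\kappa^{-1}\le r\le\kappa$ for $r\in\cS_\kappa$.

\begin{lemma}\label{lem:gates}
Let $c>0$ and $n\in\mathbb N$. The function $(t,r)\mapsto cr^n$ is a limit in $C^1_{\rm loc}(T\times(0,\infty))$ of gates, with varying $\kappa$, that are increasing in $r$ on all of $(0,\infty)$.
\end{lemma}

\begin{proof}
As $\kappa\to\infty$, the increasing gates $\big(\theta/r+(1-\theta)(1+t)/(\kappa+t)\big)^{-1}$ converge to $r/\theta$ in $C^1_{\rm loc}$. With $\theta':=c\theta/(d-1)$,
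\[
\mathsf q\Big(\frac r\theta,\frac s{\theta'}\Big)=c\,\frac{\theta+r}{(2d-3)\theta'+s}\longrightarrow c\,\frac rs,\qquad\theta\searrow0,
\]
also in $C^1_{\rm loc}$. So $cr/s$ is a limit of gates that increase in $r$ and decrease in $s$. Since $rs=r/(1/s)$, the product is a limit of gates that increase in both variables. The claim follows by composition.
\end{proof}

The point of the next lemma is that $\kappa$ does not depend on the accuracy of the approximation.

\begin{lemma}\label{lem:scalar}
For every $R\ge4$ there is $\kappa$ such that the uniform closure of $\cS_\kappa$ contains $C(T,[1/R,R])$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gates}, we can fix $\kappa\ge5$ and six $\kappa$-gates $G_*,G_{-2},\dots,G_2$ as follows. The gate $G_*$ is increasing in $r$, and
\begin{equation}\label{eq:restore}
G_*(t,2)>R,\qquad G_*(t,1/2)<1/R,\qquad t\in T.
\end{equation}
For $j\in\{-2,\dots,2\}$, the function $g_j(t,y):=\log G_j(t,\exp y)$ satisfies
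\begin{equation}\label{eq:double}
\max\big\{|g_j-2y-j|,\ |\partial_yg_j-2|,\ |\partial_tg_j|\big\}\le\tfrac1{14}\qquad\text{on }T\times[-3,3].
\end{equation}
Call a positive number \emph{high} if it exceeds $R$, and \emph{low} if it is less than $1/R$.

\emph{Step 1: For $t_0\ne t_1$, some $r\in\cS_\kappa$ is low at $t_0$ and high at $t_1$.}
We construct functions $y_n$ with $\exp y_n\in\cS_\kappa$, and we write
\[
\delta_n:=y_n(t_1)-y_n(t_0),\qquad z_n:=\tfrac12\big(y_n(t_1)+y_n(t_0)\big).
\]
Let $y_0(t):=\pm\log\frac{2+t}{1+t}$, with the sign for which $\delta_0>0$. Since $|y_0'|\ge1/6$, the conditions
\begin{equation}\label{eq:inv}
\delta_n\ge|t_1-t_0|/6,\qquad|z_n|\le1
\end{equation}
hold for $n=0$. Suppose that they hold for $n$ and that $\delta_n<4$. Then $y_n(t_0),y_n(t_1)\in[-3,3]$. Let $j$ be an integer nearest to $-2z_n$, and set $y_{n+1}(t):=g_j(t,y_n(t))$. By \eqref{eq:double}, $|z_{n+1}|\le\frac12+\frac1{14}$ and
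\[
\delta_{n+1}\ge\big(2-\tfrac1{14}\big)\delta_n-\tfrac1{14}|t_1-t_0|\ge\tfrac32\delta_n.
\]
So \eqref{eq:inv} persists, and after finitely many steps $\delta_n\ge4$. Then $y_n(t_0)\le-1$ and $y_n(t_1)\ge1$, and we take $r(t):=G_*(t,\exp y_n(t))$.

\emph{Step 2: For disjoint compact sets $T_0,T_1\subset T$, some $r\in\cS_\kappa$ is low on $T_0$ and high on $T_1$.}
If one of the sets is empty, apply $G_*$ to $(5+t)/(1+t)$ or to its reciprocal. Otherwise we argue as in the Stone--Weierstrass theorem. For $r,s\in\cS_\kappa$, define elements of $\cS_\kappa$ by
\[
r\sqcup s:=G_*\Big(\cdot\,,\frac{r+s}2\Big),\qquad r\sqcap s:=G_*\Big(\cdot\,,\frac2{1/r+1/s}\Big).
\]
By \eqref{eq:restore}, monotonicity and $R\ge4$, the function $r\sqcup s$ is high where one of $r,s$ is high, and low where both are low. Likewise, $r\sqcap s$ is low where one is low, and high where both are high. Fix $t_0\in T_0$. By Step~1 and compactness of $T_1$, a finite $\sqcup$-combination is high on $T_1$ and low at $t_0$, hence low near $t_0$. By compactness of $T_0$, a finite $\sqcap$-combination of such functions has the required property.

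\emph{Step 3:} Suppose that $h\in C(T,[1/R,R])$ is not in the closure of the convex set $\cS_\kappa$. By the Hahn--Banach theorem, there are a finite signed measure $\mu$ and $c>0$ with $\int(r-h)\,d\mu\le-c$ for all $r\in\cS_\kappa$. Given $\eps>0$, choose compact subsets $T_1$ and $T_0$ of the positive and the negative set of a Hahn decomposition, with $|\mu|(T\setminus(T_0\cup T_1))<\eps$. The function $r$ from Step~2 satisfies $r>h$ on $T_1$ and $r<h$ on $T_0$. Hence $\int(r-h)\,d\mu\ge-(\kappa+R)\eps$, a contradiction for small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Apply Lemma~\ref{lem:assemble} with $\ell=L$, where we may assume $R\ge4$. Take $\kappa\ge\max(L,R)$ as in Lemma~\ref{lem:scalar}. Approximate each $r_k\circ B$ uniformly by elements of $\cS_\kappa$, and attach the trees from \eqref{eq:S} to the leaves $1,\dots,m$. The leaf $0$ carries the basic material $\pi(I+tI)=I$. By uniform continuity, the outputs converge uniformly to $B$.
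\end{proof}

\subsection{A self-reproducing control set}\label{sec:K}
Fix $\ell\ge2$, and take the tree and the number $R$ from Lemma~\ref{lem:assemble}. By Lemma~\ref{lem:gates}, there is a gate $G$ with $G(0,1/2)<1$ and $G(0,2)>R$. By Lemma~\ref{lem:ops}, $U_{\xi_k}(G(0,r))$ is the output of a tree in which each leaf either has the form $U_{\xi'}(r)$ or is a constant matrix. Attach this tree to the leaf $k$, for $k=1,\dots,m$.

In the resulting tree $\Phi$, we call the leaves of the form $U_{\xi'}(r)$ \emph{free}. The other leaves, including the leaf $0$, are \emph{fixed}. Choose $L\ge\ell$ such that the matrices at the fixed leaves lie in $\Delta_L$, and let $\kappa=\kappa(d,L)$ be as in Proposition~\ref{prop:dense}. From now on $\kappa$ denotes this number. It depends only on $d$ and $\ell$.

For $C\in\fC_\kappa$, let $\Phi(C)$ be the output when every free leaf carries $C$. The iterate $\Phi^n$ is computed by the tree obtained by repeatedly attaching copies of $\Phi$ to the free leaves. Its free leaves have total fraction $q^n$ with $q<1$, because $\Phi$ has a fixed leaf. By monotonicity, the sets $\Phi^n(\Delta_\kappa)$ decrease. They therefore converge in $\fC_\kappa$ to
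\[
K:=\bigcap_{n\ge1}\Phi^n(\Delta_\kappa).
\]

We record a consequence of \eqref{eq:weights}. Let $Y\in\fC_\kappa$, and let $\Psi$ be obtained from $\Phi$ by placing arbitrary elements of $Y$ at the fixed leaves. Each element of $\Psi(C)$ is a convex combination of an element of $Y$ and an element of $C$, in which the former has weight at least $c$. Here $c\in(0,1)$ depends only on $\kappa$ and the labels of $\Phi$. Since $\dist(\cdot,Y)$ is convex, it follows that
\begin{equation}\label{eq:contract}
\sup_{A\in\Psi^n(\Delta_\kappa)}\dist(A,Y)\le(1-c)^n\operatorname{diam}\Delta_\kappa.
\end{equation}

\begin{lemma}\label{lem:K}
We have $\Phi(K)=K$ and $\Delta_\ell\subset K\subset\Delta_L$.
\end{lemma}

\begin{proof}
The identity follows from the continuity of $\Phi$. The second inclusion follows from \eqref{eq:contract} with $Y=\Delta_L$ and $\Psi=\Phi$. By the intermediate value theorem, every number in $[1,R]$ equals $G(0,r)$ for some $r\in[1/2,2]$. For such $r$ we have $U_{\xi'}(r)\in\Delta_2\subset\Delta_\ell$. So Lemma~\ref{lem:assemble} gives $\Delta_\ell\subset\Phi(\Delta_\ell)$, and hence $\Delta_\ell\subset\Phi^n(\Delta_\kappa)$ for all $n$.
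\end{proof}

\begin{lemma}\label{lem:realize}
Let $\gamma\colon T\to[0,1]$ and $B\colon T\to\Delta_L$ be continuous, and let $\eta>0$. There is a tree in which every leaf either carries a $\kappa$-basic material or is declared free, with the following properties. The free leaves have total fraction at most $\eta$. For both choices $Y\in\{K,\Delta_\kappa\}$, the output $C^Y$ obtained by placing $Y$ at all free leaves satisfies
\[
\rho\big(C^Y(t),\,(1-\gamma(t))B(t)+\gamma(t)K\big)\le\eta,\qquad t\in T.
\]
\end{lemma}

\begin{proof}
For $m\in\mathbb N$ and $k=1,\dots,m$, let $\sigma_k:=\min\{1,(m\gamma-k+1)_+\}$. Then $\sum_k\sigma_k=m\gamma$, and for each $t$ at most one of the numbers $\sigma_k(t)$ is not in $\{0,1\}$. Let $\Psi_{k,t}$ be obtained from $\Phi$ by replacing the matrix $A$ at each fixed leaf by $\sigma_k(t)A+(1-\sigma_k(t))B(t)\in\Delta_L$.

Let $Y\in\{K,\Delta_\kappa\}$. If $\sigma_k(t)=1$, then $\Psi_{k,t}^n(Y)=\Phi^n(Y)\to K$. If $\sigma_k(t)=0$, then $\Psi^n_{k,t}(Y)\to B(t)$, by \eqref{eq:contract} for the singleton $\{B(t)\}$. Both convergences are uniform in such $t$. Laminating the $m$ trees with equal weights and normal $e_1$ gives the output $\frac1m\sum_k\Psi_{k,t}^n(Y)$. Since $K$ is convex,
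\[
(1-\gamma)B+\gamma K=\frac1m\sum_{k=1}^m\big((1-\sigma_k)B+\sigma_kK\big).
\]
The distance between these two sets is thus at most $m^{-1}\operatorname{diam}\Delta_\kappa+o(1)$ as $n\to\infty$, uniformly in $t$. Choose $m$ and then $n$ such that it is at most $\eta/2$ and $q^n\le\eta$.

The finitely many leaves that are not free carry continuous maps $T\to\Delta_L$. By Proposition~\ref{prop:dense} and uniform continuity, we can replace them by trees with $\kappa$-basic leaves while changing both outputs by at most $\eta/2$. This does not change the fractions of the free leaves.
\end{proof}

\subsection{Approximating control problems}

\begin{definition}
A \emph{stage} $(a,Z,\gamma,B)$ consists of a bounded open set $Z\subset\bR^d$ and smooth maps $a\colon\bR^d\to\bS$, $\gamma\colon T\times\bR^d\to[0,1)$ and $B\colon T\times\bR^d\to\Delta_L$ such that
\[
I\le a\le\kappa I,\qquad a=I\ \text{ on }Z,\qquad\gamma=0\ \text{ and }\ B=I\ \text{ on }T\times(\bR^d\setminus Z).
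\]
Its \emph{fields} $\cC_t$ and its \emph{envelopes} $\hC_t$ are equal to $\pi(a(x)+tI)$ for $x\notin Z$, and
\[
\cC_t(x):=(1-\gamma(t,x))B(t,x)+\gamma(t,x)K,\qquad\hC_t(x):=\Delta_\kappa,\qquad x\in Z.
\]
\end{definition}

On all of $\bR^d$ we have $\cC_t=F+\gamma K$ with the smooth map $F:=\pi(a+tI)-I+(1-\gamma)B$. So Lemma~\ref{lem:classical} applies to the fields of a stage. The envelopes contain every coefficient that we may later place in $Z$.

\begin{lemma}\label{lem:refine}
Let a stage $(a,Z,\gamma,B)$, finitely many data and $\eps>0$ be given. There is a stage $(a',Z',\gamma',B')$ with $\overline{Z'}\subset Z$, $|Z'|<\eps$ and $a'=a$ outside $Z$, such that
\[
|v(\cC'_t,x)-v(\cC_t,x)|<\eps,\qquad|v(\hC'_t,x)-v(\cC_t,x)|<\eps
\]
for each of the data $(D,f)$, both $v\in\{\lv,\uv\}$, and all $t\in T$ and $x\in\oD$.
\end{lemma}

\begin{proof}
We may assume that the boundary values are smooth. After adding the data $(D,-f)$, it suffices to treat $\lv$. By Lemma~\ref{lem:classical}, the functions $\lv(\cC_t,\cdot)$, for all $t$ and all given data, extend to a bounded family $\mathcal U\subset C^{2,\alpha}(\bR^d)$. Let $R$ bound their Hessians, and fix $\eta>0$. Below, $N$ denotes constants that depend only on $d,\kappa,R,|Z|$ and the domains.

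\emph{Step 1: Piecewise constant fields.}
Partition $Z$ into non-empty open sets $Q$ so small that all $\cC_t$, $t\in T$, and all $\nabla^2u$, $u\in\mathcal U$, oscillate by at most $\eta$ on each $Q$. Pick $x_Q\in Q$. Apply Lemma~\ref{lem:realize} to $\gamma(\cdot,x_Q)$ and $B(\cdot,x_Q)$, and denote the outputs by $C_Q^Y$. Apply Lemma~\ref{lem:corrector} to this tree and $Q$.

We obtain a partition of $Z$ into cells $O$, each of which belongs to a leaf. A cell is either free, or it is basic and carries a material $\pi(A_O+tI)$. The free cells have total measure at most $2\eta|Z|$. For $Y\in\{K,\Delta_\kappa\}$, let $\cG^Y_t$ be the field that equals $Y$ on the free cells, $\pi(A_O+tI)$ on each basic cell $O$, and $\cC_t$ elsewhere.

\emph{Step 2: Corrected test functions.}
Fix $t$, $Y$ and a datum, and let $u\in\mathcal U$ be the extension of $\lv(\cC_t,\cdot)$. Let $w_Q$ be the function from Lemma~\ref{lem:corrector} for $M_Q:=\nabla^2u(x_Q)$ and the values of $\cG_t^Y$ on the cells of $Q$. Put $\varphi:=u+\sum_Qw_Q$. Then $|\varphi-u|\le\eta$, and $\|\nabla^2\varphi\|\le R''$ for a constant $R''$ that does not depend on $t$, $Y$ or the datum. On $Q$ we have $\rho(C_Q^Y(t),\cC_t)\le2\eta$, so \eqref{eq:Lip} yields
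\[
\big|H(\cG_t^Y,\nabla^2\varphi)-H(\cC_t,\nabla^2u)\big|\le\big|H(\cG_t^Y,M_Q+\nabla^2w_Q)-H(C_Q^Y(t),M_Q)\big|+N\eta.
\]
Outside $Z$ the left-hand side vanishes. Since $H(\cC_t,\nabla^2u)=0$ in $D$, Lemma~\ref{lem:corrector} gives
\begin{equation}\label{eq:defect}
\|H(\cG_t^Y,\nabla^2\varphi)\|_{L_d(D)}\le N\eta.
\end{equation}

\emph{Step 3: Smoothing.}
For cutoff functions $\chi_O\in C_c^\infty(O)$ with values in $[0,1)$, set
\[
a':=a+\sum_{O\text{ basic}}\chi_O\,(A_O-I),\qquad\gamma':=\sum_{O\text{ free}}\chi_O,\qquad B':=I,\qquad Z':=\{\gamma'>0\}.
\]
This is a stage with $\overline{Z'}\subset Z$, $|Z'|\le2\eta|Z|$ and $a'=a$ outside $Z$. Outside $Z$, its fields and envelopes equal $\cC_t$. Let $\chi_O\to1$ pointwise on $O$, for every cell. Then $\sup_t\rho(\cC'_t,\cG_t^K)$ and $\sup_t\rho(\hC'_t,\cG_t^{\Delta_\kappa})$ tend to zero a.e.\ on $Z$, and hence in $L_d(Z)$. Choose the cutoffs so that both norms are at most $\eta/R''$.

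By \eqref{eq:Lip}, the bound \eqref{eq:defect} then holds with $\cC'_t$ in place of $\cG^K_t$, and with $\hC'_t$ in place of $\cG_t^{\Delta_\kappa}$. Lemma~\ref{lem:verify} shows that $\lv(\cC'_t,\cdot)$ and $\lv(\hC'_t,\cdot)$ are within $N\eta$ of $u$ on $\oD$. Take $\eta$ small.
\end{proof}

We now describe how to change the values of a stage. Let $\lambda\colon T\times\bR^d\to K$ be smooth. For $\beta\in[0,1]$, set
\begin{equation}\label{eq:shrink}
S_t:=F+\gamma\lambda,\qquad\cC_t^\beta:=(1-\beta)\,\cC_t+\beta S_t.
\end{equation}
As $\beta$ increases, these fields decrease from $\cC_t$ to its selection $S_t$. By Lemma~\ref{lem:classical}, their values are continuous in $(t,\beta)$. The two values of the smooth singleton field $S_t$ agree, because they solve the same linear Dirichlet problem classically. If $\beta\colon T\to[0,1]$ is smooth, then $\cC_t^{\beta(t)}$ are the fields of the stage $(a,Z,\gamma',B')$ with
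\[
\gamma':=(1-\beta)\gamma,\qquad B':=\frac{(1-\gamma)B+\beta\gamma\lambda}{1-\gamma'}.
\]
Here $B'\in\Delta_L$ because $K\subset\Delta_L$. We choose $\beta$ by means of the following observation.

\begin{lemma}\label{lem:select}
Let $V\colon T\times[0,1]\to\bR$ be continuous and monotone in its second variable. Let $h\in C(T)$ lie between $V(\cdot,0)$ and $V(\cdot,1)$, and let $\eps>0$. There is a smooth $\beta\colon T\to[0,1]$ with $|V(t,\beta(t))-h(t)|<\eps$ for all $t$.
\end{lemma}

\begin{proof}
For each $t$, the numbers $\beta$ with $|V(t,\beta)-h(t)|<\eps$ form a non-empty interval. For each $\beta$, this condition is open in $t$. Glue locally constant choices by a smooth partition of unity.
\end{proof}

For the datum and the point $x_0$ of Theorem~\ref{thm:main}, we write $\lV(t):=\lv(\cC_t,x_0)$ and $\uV(t):=\uv(\cC_t,x_0)$.

\begin{lemma}\label{lem:tune}
Suppose that a stage and $h_-,h_+\in C(T)$ satisfy $\lV<h_-<h_+<\uV$. For every $\eps>0$, there is a stage with the same $a$ and $Z$ whose values satisfy $|\lV''-h_-|<\eps$ and $|\uV''-h_+|<\eps$ on $T$.
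\end{lemma}

\begin{proof}
We may assume that $\eps<h_+-h_-$ and $\eps<\uV-h_+$ on $T$. We first find a smooth $\lambda$ with
\begin{equation}\label{eq:nearopt}
\lv(S_t,x_0)\ge\uV(t)-\eps/2,\qquad t\in T.
\end{equation}
By uniform approximation, it is enough to do so for smooth $f$ and arbitrary $\eps$. Then the Hessian of $u_t:=\uv(\cC_t,\cdot)$ is continuous on $T\times\oD$. For $\eta>0$, the matrices $A\in K$ with
\[
\tr[A\nabla^2u_t(x)]>\max_{A'\in K}\tr[A'\nabla^2u_t(x)]-\eta
\]
form a non-empty convex set, and for fixed $A$ the condition is open in $(t,x)$. A partition of unity gives a smooth $\lambda\colon T\times\bR^d\to K$ that satisfies it on $T\times\oD$. Then $-\eta\le\tr[S_t\nabla^2u_t]\le0$ in $D$, and Lemma~\ref{lem:verify} gives \eqref{eq:nearopt} for small $\eta$.

The function $\beta\mapsto\lv(\cC_t^\beta,x_0)$ increases from $\lV(t)<h_-(t)$ to $\lv(S_t,x_0)>h_+(t)$. Lemma~\ref{lem:select} thus yields a stage with $|\lV'-h_-|<\eps/2$. Its fields still contain $S_t$, so $\uV'>h_+$.

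Now apply the same argument to the new stage, with the roles of the two values exchanged. It has a selection $S'_t$ of the form \eqref{eq:shrink} with $\uv(S'_t,x_0)\le\lV'(t)+\eps/2<h_+(t)$. Lemma~\ref{lem:select} yields a stage with $|\uV''-h_+|<\eps$. Its fields contain $S'_t$ and are contained in the previous ones, so $\lV'\le\lV''\le\lV'+\eps/2$.
\end{proof}

\begin{lemma}\label{lem:start}
Let $D$ be a smooth bounded domain and $1\le\ell_0<\ell$. There is a stage such that $\lv(\cC_t,\cdot)\le\lv(\Delta_{\ell_0},\cdot)$ and $\uv(\cC_t,\cdot)\ge\uv(\Delta_{\ell_0},\cdot)$ on $\oD$ for all $t\in T$ and $f\in C(\partial D)$.
\end{lemma}

\begin{proof}
The set $\Delta_\ell\subset K$ is a neighborhood of $\Delta_{\ell_0}$ in the hyperplane $\{A_{11}=1\}$. Hence $\Delta_{\ell_0}\subset(1-\gamma_0)I+\gamma_0K$ for some $\gamma_0\in(0,1)$. Let $Z$ be an open ball containing $\oD$, let $a=B=I$, and take $\gamma\in C_c^\infty(Z)$ with $0\le\gamma\le\gamma_0$ and $\gamma=\gamma_0$ on $\oD$. Then $\Delta_{\ell_0}\subset\cC_t$ on $D$. The claim follows from Lemma~\ref{lem:classical} and the classical comparison principle.
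\end{proof}

\begin{lemma}\label{lem:limit}
Let $(a_n,Z_n,\gamma_n,B_n)$ be stages with $\overline{Z_{n+1}}\subset Z_n$, $|Z_n|\to0$ and $a_{n+1}=a_n$ outside $Z_n$. Then $a_n$ converges pointwise to a coefficient $a$ that satisfies Theorem~\ref{thm:main}~\textup{(1)}. For every datum, $t\in T$, $x\in\oD$ and $v\in\{\lv,\uv\}$,
\[
v(a+tI,x)=\lim_{n\to\infty}v(\hC_{n,t},x).
\]
\end{lemma}

\begin{proof}
The set $Z_\infty:=\bigcap_nZ_n=\bigcap_n\overline{Z_n}$ is compact and null. On $Z_\infty$ all $a_n$ equal $I$, and outside $Z_n$ we have $a_k=a_n$ for $k\ge n$. This proves the first claim. It also shows that $\pi(a+tI)\in\hC_{n,t}$ everywhere, so that $\lv(\hC_{n,t},x)\le\lv(a+tI,x)$. On the other hand, $\hC_{n,t}\to\pi(a+tI)$ outside $Z_\infty$. By Proposition~\ref{prop:CPP}~(b), $\lv(a+tI,x)\le\liminf_n\lv(\hC_{n,t},x)$. For $\uv$, replace $f$ by $-f$.
\end{proof}

\subsection{Conclusion}\label{sec:conclusion}
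Given $J$, choose $\ell_0\ge1$ and $c>0$ with
\[
\lv(\Delta_{\ell_0},x_0)<\min J-c,\qquad\uv(\Delta_{\ell_0},x_0)>\max J+c.
\]
Carry out Section~\ref{sec:K} with $\ell:=2\ell_0$. This fixes $\kappa$. Let $\psi_\pm\colon T\to J$ satisfy (b), and set
\[
h_n^-(t):=\inf_{s\in T}\big(\psi_-(s)+n|t-s|\big)-\frac cn,\qquad h_n^+(t):=\sup_{s\in T}\big(\psi_+(s)-n|t-s|\big)+\frac cn.
\]
These functions are continuous, and $h_n^-<h_n^+$. By semicontinuity, $h_n^\pm\to\psi_\pm$ pointwise. With $\eps_n:=c/(2n(n+1))$, we have $h_{n+1}^-\ge h_n^-+2\eps_n$ and $h_{n+1}^+\le h_n^+-2\eps_n$.

We construct stages whose values satisfy
\begin{equation}\label{eq:induction}
\lV_n<h_n^-<h_n^+<\uV_n.
\end{equation}
The first stage is provided by Lemma~\ref{lem:start}. Given the $n$-th stage, apply Lemma~\ref{lem:tune} with $h_n^\pm$ and then Lemma~\ref{lem:refine} with the datum $(D,f)$, both with $\eps=\eps_n$. For $\cC\in\{\cC_{n+1,t},\hC_{n+1,t}\}$, the resulting stage satisfies
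\begin{equation}\label{eq:track}
|\lv(\cC,x_0)-h_n^-(t)|<2\eps_n,\qquad|\uv(\cC,x_0)-h_n^+(t)|<2\eps_n,\qquad t\in T.
\end{equation}
This implies \eqref{eq:induction} for $n+1$. Let $a$ be the coefficient from Lemma~\ref{lem:limit}. It has property (1), and \eqref{eq:track} for the envelopes proves (a).

To prove (2), suppose that $\psi_-(t)=\psi_+(t)$. Set
\[
w_n:=\uv(\cC_{n,t},\cdot)-\lv(\cC_{n,t},\cdot),\qquad w:=\uv(a+tI,\cdot)-\lv(a+tI,\cdot).
\]
By Lemma~\ref{lem:refine}, the values of $\cC_{n+1,t}$ and $\hC_{n+1,t}$ differ by at most $2\eps_n$ on $\oD$. Hence $w_n\to w$ pointwise and boundedly, by Lemma~\ref{lem:limit}. By Lemma~\ref{lem:classical}, $w_n\ge0$ is a classical solution of $\tr[A\nabla^2w_n]\le0$ for any continuous selection $A$ of $\cC_{n,t}$. The weak Harnack inequality \cite[Theorem~9.22]{GT} provides $\sigma,N>0$, depending only on $d$ and $\kappa$, such that
\[
\frac1{|B_r(y)|}\int_{B_r(y)}w_n^\sigma\,dx\le N\,w_n(y)^\sigma\qquad\text{for all balls with }\overline{B_{2r}(y)}\subset D.
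\]
This inequality passes to $w$, which is continuous by Proposition~\ref{prop:CPP}~(a). So the zero set of $w$ is open and closed in $D$. It contains $x_0$, and therefore $w=0$. Uniqueness now follows from Proposition~\ref{prop:CPP}~(a). The proof of Theorem~\ref{thm:main} is complete. \qed

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Run the construction with $\psi_\pm=\psi$. Then $h_n^\pm\to\psi$ uniformly, by Dini's theorem. The coefficient $a_{n+1}$ is smooth and $\pi(a_{n+1}+tI)\in\hC_{n+1,t}$. By \eqref{eq:track}, the solution for $a_{n+1}+tI$ at $x_0$ lies between $h_n^-(t)-2\eps_n$ and $h_n^+(t)+2\eps_n$. Take $n$ large.
\end{proof}

\section{Proof of Theorem~\ref{thm:weak}}\label{sec:proof2}

Enumerate the triples $(D_j,f_j,x_j)$, $j\ge1$, in which $D_j$ is a ball with rational center and radius, $f_j$ is a polynomial with rational coefficients and $|f_j|\le1$ on $\partial D_j$, and $x_j\in D_j\cap\mathbb Q^d$. Let $\lv_j,\uv_j$ be the values for the datum $(D_j,f_j)$. For a field or a coefficient $\cC$, set
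\[
\mathcal W(\cC):=\sum_{j\ge1}2^{-j}\big(\uv_j(\cC,x_j)-\lv_j(\cC,x_j)\big).
\]
Weak uniqueness holds for a coefficient $a$ if and only if $\mathcal W(a)=0$. The forward implication is clear. Conversely, if $\mathcal W(a)=0$, then the continuity of the values in $x$ and the density of polynomials show that the hypothesis of Lemma~\ref{lem:exit} holds.

\emph{Step 1: Necessity.} By Proposition~\ref{prop:CPP}~(b), the function $t\mapsto\mathcal W(a+tI)$ is a uniformly convergent sum of upper semicontinuous functions. Its zero set $\bigcap_n\{t\colon\mathcal W(a+tI)<1/n\}$ is therefore a $G_\delta$ set.

\emph{Step 2: Sufficiency.} Carry out Section~\ref{sec:K} with $\ell=4$, so that $\kappa$ depends only on $d$. Take the first stage from Lemma~\ref{lem:start}, with the unit ball and $\ell_0=2$. For the datum of Example~\ref{ex:ball}, its lower value at $0$ is at most $1/d$ and its upper value is at least $2/(d+1)$. Hence there is $c>0$ with $\mathcal W(\cC_{1,t})>2c$ for all $t$.

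Write $T\setminus T^*=\bigcup_{k\ge1}T_k$ with closed sets $T_k$, and let $\psi:=c\sum_k2^{-k}\mathbf 1_{T_k}$. This function is upper semicontinuous, takes values in $[0,c]$, and has zero set $T^*$. Define $h_n^+$ and $\eps_n$ as in Section~\ref{sec:conclusion}, with $\psi_+=\psi$. Then $0<h_n^+\le2c$.

Suppose that the $n$-th stage satisfies $\mathcal W(\cC_{n,t})>h_n^+(t)$ for all $t$, as the first one does. Use \eqref{eq:shrink} with $\lambda\equiv I\in K$. The function $(t,\beta)\mapsto\mathcal W(\cC_{n,t}^\beta)$ is continuous, is non-increasing in $\beta$, and vanishes for $\beta=1$. By Lemma~\ref{lem:select}, there is a stage with the same $a_n$ and $Z_n$ for whose fields $\mathcal W$ is within $\eps_n$ of $h_n^+$. Apply Lemma~\ref{lem:refine} to this stage with $\eps=\eps_n/4$ and the first $j_n$ data, where $2\sum_{j>j_n}2^{-j}<\eps_n/2$. The resulting stage satisfies
\[
|\mathcal W(\cC_{n+1,t})-h_n^+(t)|<2\eps_n,\qquad|\mathcal W(\hC_{n+1,t})-h_n^+(t)|<2\eps_n,\qquad t\in T.
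\]
The first inequality gives $\mathcal W(\cC_{n+1,t})>h_{n+1}^+(t)$, so the induction continues. Let $a$ be the coefficient from Lemma~\ref{lem:limit}. By that lemma, dominated convergence and the second inequality,
\[
\mathcal W(a+tI)=\lim_{n\to\infty}\mathcal W(\hC_{n,t})=\psi(t),\qquad t\in T.
\]
Thus weak uniqueness holds for $a+tI$ if and only if $t\in T^*$. \qed

\appendix

\section{Exit distributions determine the law}\label{app}

\begin{lemma}\label{lem:exit}
Let $a$ be a coefficient. Suppose that, for every ball $D$ with rational center and radius and every $x\in D$, the law of $X_{\tau_D}$ is the same for all solutions of \eqref{eq:SDE}. Then weak uniqueness holds for $a$.
\end{lemma}

\begin{proof}
Hypothesis and conclusion are invariant under time changes \cite[Section~6.5]{SV}, so we may assume $\tr a=1$. Fix a rational $r\in(0,1)$ and a Borel map $z\colon\bR^d\to\mathbb Q^d$ with $\|z(y)-y\|<r/2$. For a solution $X$ started at $x$, let $\tau_0:=0$ and $Y_k:=X_{\tau_k}$, where $\tau_{k+1}$ is the first exit time after $\tau_k$ from the ball with center $z(Y_k)$ and radius $r$. Conditionally on the past up to $\tau_k$, the shifted process solves \eqref{eq:SDE} from $Y_k$, see \cite[Sections~6.1, 6.2]{SV}. By hypothesis, the law of the sequence $(Y_k)$ is therefore the same for all solutions.

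We have $r/2\le\|Y_{k+1}-Y_k\|\le3r/2$. Put $\sigma_k:=\sum_{i<k}\|Y_{i+1}-Y_i\|^2$. By It\^o's formula,
\[
\sigma_k-\tau_k=2\sum_{i<k}\int_{\tau_i}^{\tau_{i+1}}\langle X_s-Y_i,dX_s\rangle.
\]
Since $E[\tau_{i+1}-\tau_i]\le(3r/2)^2$, this is a martingale in $k$ whose increments have second moments at most $4(3r/2)^4$. For $s\ge0$, let $k(s):=\min\{k\colon\sigma_k\ge s\}$. Then $k(s)\le4s/r^2+1$ and $|\sigma_{k(s)}-s|\le9r^2/4$. By Doob's inequality, $\tau_{k(s)}\to s$ in probability as $r\to0$, and hence $Y_{k(s)}\to X_s$ in probability. As $Y_{k(s)}$ is a function of the sequence $(Y_k)$, all solutions have the same finite-dimensional distributions.
\end{proof}

\end{document}
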